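# Polynomial Lower Bounds for Learning Equilibria in Directed Network Aggregative Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Network Aggregative (NA) game, each agent responds to a weighted average of their neighbours' strategies, and those neighbours need not observe the agent in return. Agents in such games can achieve low regret in a time that does not depend on the population size $N$. We ask how long it takes until most of them approximately best respond.

We consider all discrete time learning rules in which information passes, one link per round, from an agent to those who observe them. We construct strongly connected networks of bounded degree on which every such rule, with high probability, leaves a constant fraction of the agents a constant amount short of their best payoff for $N^{1/46}$ rounds. This holds for independent Gaussian payoff matrices with a sufficiently large constant number of actions. It also holds for a distribution over two-action, dominance solvable games. The agents may know the network, share randomness and send messages of any length.

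On every network, $O(\sqrt N)$ rounds of such messages suffice for any fixed accuracy, and $O(\log N)$ rounds suffice if messages may also travel backwards along links. One-way observation can therefore slow learning exponentially.

## KEYWORDS

Multi-Agent Learning, Network Aggregative Games, Directed Networks, Lower Bounds

## 1 INTRODUCTION

A learning algorithm for a large population is only useful if its guarantees survive as the population grows. Evidence from random games is discouraging, since familiar dynamics become chaotic more readily as players are added [23]. One response is to give the interaction more structure. In a Network Aggregative (NA) game [21], each agent measures a weighted average of their neighbours' strategies and plays against it.

Hussain and Belardinelli [16] studied learning in NA games with payoff matrices, and asked what can be guaranteed when agents interact only through a network. They showed that, without self-loops, continuous time Fictitious Play has no regret, whatever the payoffs and the number of agents. Their experiments also show that it can cycle. This leaves open whether a better algorithm could bring the population close to a Nash equilibrium at a cost that grows only mildly with its size.

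The weights in their model need only be row stochastic. An agent may therefore observe a neighbour who learns nothing about them in return. This leads to our question:

*If information travels only from the observed to the observer, how long must learning take before most agents are approximately best responding?*

**Model and Contributions.** We study every discrete time rule in which information crosses at most one link per round, in the direction of observation. Computation, memory and message length are unrestricted.

We first adapt known graph decompositions to obtain two benchmarks. For any fixed accuracy, $O(\log N)$ rounds suffice if links carry messages both ways (Proposition 1). Without this ability, $O(\sqrt N)$ rounds suffice (Proposition 2). Neither bound depends on the diameter of the network.

Our main result (Theorem 1) is that a power of $N$ is unavoidable. We construct bounded degree networks on which every rule, with high probability, leaves a constant fraction of the agents with a constant incentive to deviate for $N^{1/46}$ rounds. The payoffs can be independent Gaussian matrices of a large constant size. Alternatively, they can be drawn from two-action games whose unique equilibrium a coordinator could compute in linear time. No complexity assumption is used.

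The proof rests on a graph construction (Theorem 2). A fast rule must stop the influence of distant payoffs by letting some agents play badly. Our graph carries many overlapping long routes. Each has its own measure of progress, which is concealed from every individual link, so a small set of badly playing agents cannot interrupt most routes at once.

To the best of our knowledge, this is the first unconditional polynomial lower bound that applies to all such rules at constant accuracy, with bounded degree and a constant number of actions.

**Related Work.** **Lower bounds for learning** include the impossibility theorem of Hart and Mas-Colell [12] for uncoupled dynamics. Communication bounds exponential in the number of players [2, 11] use payoff tables of exponential size, whereas each of our agents holds a matrix of constant size. Approximate equilibria of bounded degree polymatrix games are PPAD-hard [22], but this says nothing about dominance solvable games. Our solution concept, which excuses a small fraction of the agents, is that of [1].

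**Locality in network games** was related to distributed computing by Hirvonen et al. [14], who obtain logarithmic lower bounds for reaching exact pure equilibria on undirected graphs. Hutchcroft, Rospuskova and Tamuz [17] characterise the undirected networks that permit nearly efficient local coordination. Neuman and Tuschmann [20] approximate equilibria locally in a class of stochastic games. By Proposition 1, no model with unrestricted two-way messages can give a superlogarithmic bound at constant accuracy.

**Directed multicut** is the closest combinatorial problem. Chuzhoy and Khanna [5] proved a polynomial gap between its fractional and integral versions, and we borrow their idea of using labels to exclude shortcuts. Their gap does not suffice here. Multicut allows large degrees and links that cannot be cut, whereas each of our agents has few neighbours and may fail. Moreover, the failing agents can change with the payoffs. We also use strictly convex direction sets [3], Hesse's alternating product [13], and depth-robust graphs [8, 24].

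## 2 PRELIMINARIES

In this section we recall the model of [16] and define the learning rules that we consider.

### 2.1 Network Aggregative Games

**Definition 1 (Network).** *A* network *on agents $1,\dots,N$ is a row stochastic matrix $W=(w^{\mu\nu})$ with zero diagonal. If $w^{\mu\nu}>0$, then $\mu$* observes *$\nu$, and $\nu$ is a* neighbour *of $\mu$. The* distance *from $\mu$ to $\nu$ is the least number of links in a chain from $\mu$ to $\nu$ in which each agent observes the next.*

**Definition 2 (NA Game).** *An* NA game *with $n$ actions gives each agent a matrix $A^\mu\in\mathbb R^{n\times n}$. For mixed strategies $(x^\nu)_\nu$, agent $\mu$ has* reference *$\sigma^\mu=\sum_\nu w^{\mu\nu}x^\nu$, payoff $x^\mu\cdot A^\mu\sigma^\mu$, and* gap
$$\max_j\,(A^\mu\sigma^\mu)_j-x^\mu\cdot A^\mu\sigma^\mu .$$

A profile is a Nash equilibrium exactly when every gap is zero.

### 2.2 Learning Rules

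**Definition 3 (Learning Rule).** *A* one-way rule *on $W$ specifies strategies $x^\mu(t)$ for rounds $t=0,1,\dots$. Each $x^\mu(t)$ is a measurable function of a common random seed and of the matrices $A^\nu$ with $\nu$ at distance at most $t$ from $\mu$. The seed is independent of the payoffs, and the functions may depend on $W$, $\mu$ and $t$. A* two-way rule *is defined in the same way, with distances computed ignoring the direction of links.*

*Remark 1.* Suppose that each agent updates their strategy using their own matrix and their past references. By induction on $t$, this is a one-way rule. The definition therefore covers discrete time Fictitious Play, Q-learning and multiplicative weights, together with their time averages. Sampled actions and measurement noise are covered by including their randomness in the seed. Agents may also broadcast everything they know to their observers. □

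*Example 1.* A large diameter does not by itself make learning slow. On a directed ring, let every $\lceil1/\varepsilon\rceil$-th agent play a fixed action, and let the others best respond to their last reference. After $\lceil1/\varepsilon\rceil$ rounds, all but $\lceil\varepsilon N\rceil$ agents have zero gap.

## 3 SUBLINEAR TIME SUFFICES ON EVERY NETWORK

Both rules in this section sacrifice a few agents so that the others can solve the game exactly. They exchange payoff matrices and are not claimed to be computationally efficient. When a group of agents must select an equilibrium, all take the lexicographically first one.

**Proposition 1.** *For every network and $\varepsilon\in(0,1)$ there is a two-way rule under which, in every NA game, each agent has zero gap with probability at least $1-\varepsilon$ at round $\lceil(6/\varepsilon)\ln(3N/\varepsilon)\rceil$.*

*Proof.* We use the clustering of Miller, Peng and Xu [19]. Put $\beta=\varepsilon/3$ and give each agent $\nu$ an independent exponential variable $e_\nu$ of rate $\beta$. Agent $\mu$ joins the cell of the $\nu$ that maximises $e_\nu-\operatorname{dist}(\mu,\nu)$, using undirected distance.

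By memorylessness, the winner leads by more than $2$ with probability at least $e^{-2\beta}\ge1-2\beta$. In that case all neighbours of $\mu$ join the same cell. With probability at least $1-\beta$, every $e_\nu$ is at most $R=\beta^{-1}\ln(N/\beta)$, so members of a cell are within distance $2R$ of each other. On this event, each cell plays an equilibrium of its own game, computed as if all outsiders played their first action. An agent whose neighbours all lie in their cell then has zero gap. □

If every link is reciprocated, this is also a one-way rule. For general networks we use a charging argument from the directed multicut literature [4, 10].

**Proposition 2.** *For every network and $\varepsilon\in(0,1)$ there is a deterministic one-way rule under which, in every NA game, all but at most $\varepsilon N$ agents have zero gap at round $3\lceil\sqrt{2N/\varepsilon}\rceil$.*

*Proof.* Put $k=\lceil\sqrt{2N/\varepsilon}\rceil$. We delete agents in stages, always measuring distance in the remaining network. Suppose that some $\nu$ is at finite distance greater than $3k$ from some $\mu$. Let $U$ be the set of agents on walks from $\mu$ to $\nu$, divided into layers by distance from $\mu$. Delete the smallest of the layers $k+1,\dots,2k$, say layer $j$. This removes at most $|U|/k$ agents.

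A walk between members of $U$ stays in $U$ and climbs at most one layer per step. Hence each agent in a layer at most $j$ loses their paths to at least $k$ agents, in layers $2k+1,\dots,3k$. Each agent in a layer above $j$ stops being reachable from at least $k$ agents, in layers $1,\dots,k$. The number of ordered pairs joined by a path thus falls by at least $k|U|/2$. Over all stages we therefore delete at most $2N^2/k^2\le\varepsilon N$ agents.

Deleted agents play their first action. Each strongly connected component of the remainder plays an equilibrium given the strategies of the outside agents it observes. This recursive prescription is well defined. It depends only on matrices within distance $3k$. □

## 4 ONE-WAY LEARNING CAN REQUIRE POLYNOMIAL TIME

We now state the main result.

**Theorem 1.** *There are absolute constants $n,K$ and $\varepsilon>0$ with the following property. For every sufficiently large $N$, and in each of the two cases below, there are a strongly connected network on $N$ agents and a random NA game on it, in which each agent observes, and is observed by, at most $K$ others.*

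*(a) There are $n$ actions, and all entries of all payoff matrices are independent standard Gaussians.*

*(b) There are two actions, payoffs lie in $[0,1]$, and the game is always solvable by iterated strict dominance.*

*Under every one-way rule, with probability at least $1-\exp(-N^{1/50})$, at every round $t\le N^{1/46}$ at least $\varepsilon N$ agents have gap greater than $\varepsilon$.*

*Remark 2.* On these same games, Proposition 1 needs only $O(\log N)$ two-way rounds. In case (b), multiplicative weights gives every agent average regret $O(t^{-1/2})$, uniformly in $N$ [9]. Thus low regret, two-way equilibration and one-way equilibration take at most constant, at most logarithmic and at least polynomial time, respectively. □

The proof uses the following graph, which we construct in Section 5. From now on, edges point in the direction in which information flows. The *parents* of a vertex are its in-neighbours, and all paths are directed.

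**Theorem 2.** *There are constants $d$ and $\delta\in(0,1)$ with the following property. For every power of two $L\ge4$, there is a directed acyclic graph $G=(V,E)$ of maximum degree at most $d$ with $|V|=O(L^{45}\log^2L)$. It has a finite family of pairs $(S_i,F_i)$ of vertex sets, called* channels, *and a relation "$Z$ spoils $i$" for $Z\subseteq V$, such that:*

*(i) every path from $S_i$ to $F_i$ has more than $L$ edges;*

*(ii) each $Z$ spoils at most a fraction $\frac15+\frac{|Z|}{10\delta|V|}$ of the channels;*

*(iii) if none of $Z_1,Z_2,Z_3$ spoils $i$, then some path from $S_i$ to $F_i$ avoids $Z_1\cup Z_2\cup Z_3$.*

### 4.1 Sensitive Equations Cannot Be Solved Locally

Give each vertex $v$ of $G$ an independent random label $\omega_v$ and a *gate* $f_v(\omega_v,z)$. The gate takes values in a finite set $\Sigma$, and $z$ lists one element of $\Sigma$ for each parent. Call the gate *sensitive* if, for all inputs $z,z'$ and all $y\in\Sigma$,
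$$\Pr[f_v(\omega_v,z)=y]\le\delta,\qquad \Pr[f_v(\omega_v,z)=f_v(\omega_v,z')]\le\delta\ \text{ whenever } z\ne z'. \tag{1}$$

**Lemma 1.** *Suppose that all gates are sensitive. For each $v$, let $y_v\in\Sigma$ be a function of the labels of those vertices with a path of at most $L$ edges to $v$. Say that $v$ is* violated *if $y_v\ne f_v(\omega_v,z_v)$, where $z_v$ lists the values $y_u$ of its parents. Then the expected fraction of violated vertices exceeds $\delta$.*

*Proof.* Suppose otherwise. Choose a uniform channel $i$, independently of $\omega$. Obtain $\omega'$ by resampling the labels in $S_i$, and write $y',z'$ for the resulting values. Let $Z_1$ and $Z_2$ be the violated sets under $\omega$ and $\omega'$.

Say that $v$ *collides* if $f_v(\omega_v,z_v)=f_v(\omega'_v,z'_v)$ although $v\in S_i$ or $z_v\ne z'_v$. Given $i$, reveal the pairs $(\omega_v,\omega_v')$ in topological order. Both $z_v$ and $z'_v$ are determined before the labels at $v$ are revealed. By (1), the conditional probability of a collision at $v$ is at most $\delta$. Using extra randomness, we can therefore enlarge the set of collisions to a set $Z_3$ which, given $i$, contains each vertex independently with probability $\delta$.

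Each $Z_j$, taken on its own, is independent of $i$ and has expected size at most $\delta|V|$. By (ii), it spoils $i$ with probability at most $3/10$. So with positive probability none of the three spoils $i$, and (iii) gives a path from $S_i$ to $F_i$ avoiding them.

The first vertex of this path lies in $S_i$, is violated in neither run and does not collide. It therefore has $y_v\ne y'_v$. The next vertex then has $z_v\neq z_v'$, and so also $y_v\ne y_v'$. Continuing, the two runs differ at a vertex of $F_i$. By (i), however, values on $F_i$ do not depend on labels in $S_i$. This is a contradiction. □

### 4.2 From Equations to Games

We next represent each vertex of $G$ by a bounded number of agents. We call the resulting acyclic system a *block*. For now, agents of the block without neighbours receive arbitrary fixed references. Put $\delta_0=\delta/(2d+2)$.

**Lemma 2.** *In each case of Theorem 1 there are a constant $\varepsilon_0>0$, independent of $L$, and a block of bounded degree with random payoffs, such that the following holds. If each agent's strategy is a function of the matrices within distance $L$, then the expected fraction of vertices of $G$ having an agent with gap greater than $\varepsilon_0$ is at least $\delta_0$.*

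*Proof.* In each case we define sensitive gates, values $y_v$ as in Lemma 1, and an event of probability at most $\delta_0$ on which $v$ is *unlucky*. Call $v$ *sound* if it is not unlucky and all its agents have gap at most $\varepsilon_0$. We show that a sound vertex with sound parents is not violated.

This suffices. An unsound vertex accounts for at most $d+1$ violations, so by Lemma 1 the expected fraction of unsound vertices exceeds $2\delta_0$. Subtracting the unlucky vertices gives the claim.

*Case (a).* Each vertex is one agent, whose label is their Gaussian matrix $A$. An agent with $k$ parents gives them weights proportional to $1,2,\dots,2^{k-1}$. Let $\Sigma$ be the set of actions, and let $\sigma(z)$ be the reference when the parents play the pure actions $z$. Without parents, $\sigma(z)$ is the fixed reference. Define $f_v(A,z)$ as the best response to $\sigma(z)$. It is uniform on $\Sigma$.

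If $z\ne z'$, then $\sigma(z)\ne\sigma(z')$, by uniqueness of binary expansions. The cosine of the angle between these vectors depends only on the pattern of equalities among the entries of $z,z'$. It is therefore at most some $\rho_0<1$ depending only on $d$.

The vectors $X=A\sigma(z)/\|\sigma(z)\|_2$ and $X'=A\sigma(z')/\|\sigma(z')\|_2$ are standard Gaussian, so each has maximum $(1+o(1))\sqrt{2\ln n}$ in probability. The maximum of $X+X'$ is at most $(1+o(1))\sqrt{2+2\rho_0}\sqrt{2\ln n}$ in probability. Since $\sqrt{2+2\rho_0}<2$, the probability of a common maximiser tends to zero. Hence (1) holds for a large constant $n$.

Let $y_v$ be the most probable action under $x^v$, breaking ties by index. Call $v$ unlucky if the two largest entries of $A\sigma^v$ differ by less than $\gamma$, or if some entry of $A$ exceeds $Q$ in absolute value. By acyclicity, $\sigma^v$ is independent of $A$. Also $\|\sigma^v\|_2\ge n^{-1/2}$. So for a small constant $\gamma$ and a large constant $Q$, this event has probability at most $\delta_0$.

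Take $\varepsilon_0<\min\{\gamma/2,\gamma^2/(4Q)\}$. A sound agent puts mass at least $1-\varepsilon_0/\gamma$ on their best response, which is therefore $y_v$. If their parents are also sound, then $\|\sigma^v-\sigma(z_v)\|_1\le2\varepsilon_0/\gamma$. Replacing $\sigma^v$ by $\sigma(z_v)$ changes each payoff by less than $\gamma/2$, so $y_v=f_v(A,z_v)$.

*Case (b).* We simulate Boolean gates by agents, in the spirit of [7]. Call the actions $0$ and $1$, and let $p$ be the mass that an agent's reference puts on $1$. We specify the *advantage* of action $1$ over action $0$. Any affine function from $p\in[0,1]$ to $[-1,1]$ is the advantage of a matrix with entries in $[0,1]$. Agents weight their neighbours equally.

Let $\Sigma=\{0,1\}^r$ with $2^{-r}\le\delta$. The gate of a vertex with $k$ parents is a uniformly random table $f:\Sigma^k\to\Sigma$, which satisfies (1). If $k=0$, the vertex has $r$ *output* agents with constant advantages $\pm1$ that spell out the value of $f$. Otherwise it has the following agents.

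- For each of the $kr$ outputs of its parents, a *reader* observes that output and has advantage $p-\theta$. The thresholds $\theta$ are independent and uniform on $[1/3,2/3]$.
- For each reader, a *negator* observes it and has advantage $1/2-p$.
- For each $z\in\Sigma^k$ and $j\le r$, a *term* observes, for each bit of $z$, the reader if the bit is $1$ and the negator otherwise. Its advantage is $p-1+1/(2kr)$ if $f(z)_j=1$, and $-1$ otherwise.
- For each $j\le r$, an *output* observes the $2^{kr}$ terms with index $j$ and has advantage $p-2^{-kr-1}$.

The label of the vertex consists of its table and thresholds. Let $y_v$ be the strategies of its outputs, rounded to bits. Call $v$ unlucky if one of its readers has $|p-\theta|<\gamma$. By acyclicity, $p$ is independent of $\theta$. The event thus has probability at most $6dr\gamma$, which is at most $\delta_0$ for a small constant $\gamma$.

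Put $\kappa=2^{-dr-1}$ and $\varepsilon_0=\frac\kappa2\min\{\gamma,\frac\kappa2\}$. At a sound vertex, each reader is within $\kappa/2$ of the bit $\mathbf 1[p>\theta]$. If the neighbours of any other agent are within $\kappa/2$ of their intended bits, then that agent's advantage has the intended sign and magnitude at least $\kappa/2$. The agent is then also within $\kappa/2$ of the intended bit. So the outputs are within $\kappa/2$ of $f$ applied to the readers' bits. If the parents are sound, those bits equal $z_v$, because $\kappa/2<1/3$. □

*Proof of Theorem 1.* Let $L$ be the least power of two with $L\ge N^{1/46}$. A block has $N_0=O(N^{45/46}\log^2N)$ agents. Take $m=\lfloor N/(4N_0)\rfloor$ blocks with independent payoffs. We join them using the remaining agents, which we call *connectors*.

Build a binary tree whose leaves are all the block agents, in which each internal node observes its children. Build a second binary tree whose leaves are the block agents without neighbours, in which each node other than the root observes the node above it. Each tree uses fewer than $N/4$ connectors. The remaining connectors, of which there are at least $N/4>L$, form a chain of observation from the root of the second tree to the root of the first. Each agent weights their new links equally.

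This network is row stochastic, strongly connected and of bounded degree. Connectors receive Gaussian matrices in case (a) and a strictly dominant action in case (b). In case (b), strict dominance then solves each block in topological order.

Condition on the seed and the connectors' matrices, and fix $t\le L$. Because the chain is long, the strategies of the connectors in the second tree are now fixed. The strategy of a block agent depends only on matrices within distance $L$ in the same block. Hence Lemma 2 applies to each block, and the blocks are independent.

By Hoeffding's inequality, with probability at least $1-e^{-m\delta_0^2/2}$ there are at least $\delta_0m|V|/2=\Omega(N)$ agents with gap greater than $\varepsilon_0$. Since $m=\Omega(N^{1/46}/\log^2N)$, a union bound over $t\le L$ completes the proof. □

## 5 CONSTRUCTION OF THE NETWORK

We prove Theorem 2 in three steps. The first gives long paths that survive deletions. The second gives surviving paths whose endpoints are far apart, in a graph of large degree. The third reduces the degree.

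### 5.1 Long Paths That Survive Deletions

The following lemma is essentially due to Schnitger [24]. We include a proof, whose entropy argument is in the spirit of Csóka and Grabowski [6].

**Lemma 3.** *There are constants $d_0$ and $\alpha\in(0,1)$ such that, for every power of two $s\ge2$, there is a graph $H(s)$ on $\{0,\dots,s-1\}$ with the following properties. Its degrees are at most $d_0$, and its edges go from smaller to larger vertices. Deleting any set of at most $\alpha s$ vertices leaves a path with at least $\sqrt s$ vertices.*

*Proof.* Write vertices as binary strings of length $m=\log_2s$. Draw a pair $h<h'$ as follows. Choose $j\in\{1,\dots,m\}$ uniformly, and a uniform common prefix of length $j-1$. Set bit $j$ to $0$ in $h$ and to $1$ in $h'$, and choose all later bits independently and uniformly.

We claim that any function $\varphi$ with $\Pr[\varphi(h)\ge\varphi(h')]\le1/50$ takes at least $\sqrt s$ values. Given $j$ and the prefix, let $o$ be one minus the total variation distance between the laws of $\varphi(h)$ and $\varphi(h')$. With probability $o^2$, both are drawn from the common part of these laws. So $\varphi(h)\ge\varphi(h')$ has conditional probability at least $o^2/2$, which gives $\mathbb E\,o\le1/5$.

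For a uniform string $\xi$, bit $j$ can be guessed from the prefix and $\varphi(\xi)$ with error probability $o/2$. The average error is thus at most $1/10$. The binary entropy of $1/10$ is below $1/2$. By Fano's inequality, concavity and the chain rule, $\xi$ has entropy at most $m/2$ given $\varphi(\xi)$. So $\varphi(\xi)$ has entropy at least $m/2$, which proves the claim.

The events $\{\varphi(h)\ge\varphi(h')\}$ are given by homogeneous halfspaces in $\mathbb R^s$, so they have VC dimension at most $s$. By uniform convergence [25], there is an absolute constant $k$ such that, with probability at least $2/3$, a sample of $ks$ independent pairs estimates all their probabilities to within $1/200$.

Each vertex belongs to a random pair with probability $2/s$. A sampled pair therefore meets at most $1+4k$ sampled pairs in expectation. Discard those that meet more than $d_0=600(1+4k)$. By Markov's inequality, with probability at least $2/3$ this discards at most a fraction $1/200$. Fix a sample with both properties, and let the remaining pairs be the edges of $H(s)$.

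Put $\alpha=k/(200d_0)$. Deleting at most $\alpha s$ vertices removes at most a further $1/200$ of the sample. Let $\varphi(h)$ be the number of vertices on a longest surviving path ending at $h$, with $\varphi=1$ on deleted vertices. Then $\varphi$ increases on all but $1/100$ of the sample, so $\Pr[\varphi(h)\ge\varphi(h')]\le3/200$. By the claim, $\varphi$ takes a value of at least $\sqrt s$. □

### 5.2 Channels with a Concealed Counter

Let $H=H(L^2)$ and $q=\lceil1.2\cdot10^6d_0/\alpha\rceil L$. Choose a prime $M\in[q^2,2q^2]$ and put $\tau=L^2q$. Give each vertex $h$ of $H$ the window of positions $I_h=\{hq,\dots,hq+q-1\}$. Define
$$Y=\mathbb Z_{\tau M}\times\mathbb Z_{\tau M}\times\mathbb Z_{2\tau M^2},\qquad \Lambda=Y\times Y\times\mathbb Z_M,\qquad \iota=(0,0,1)\in\Lambda .$$
For $u=(a,b)\in U=\{0,\dots,M-1\}^2$, define two elements of $\Lambda$:
$$D_1(u)=\big((a,b,a^2+b^2),\,0,\,ab\big),\qquad D_2(u)=\big(0,\,(a,b,a^2+b^2),\,ab\big).$$

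The *base graph* $B$ has vertices $(p_1,p_2,g)$ with $g\in\Lambda$. Either $p_1,p_2$ lie in the same window, in which case the vertex is *diagonal*, or $p_1\in I_{h'}$ and $p_2\in I_h$ for an edge $(h,h')$ of $H$. For each such edge, all $p_1,p_2\in I_h$, all $p_1',p_2'\in I_{h'}$, and all $g\in\Lambda$ and $u\in U$, the graph $B$ has the edges
$$\begin{aligned}
\text{type 1:}\quad&(p_1,p_2,g)\to\big(p_1',\,p_2,\ g+(p_1'-p_1)D_1(u)\big),\\
\text{type 2:}\quad&(p_1',p_2,g)\to\big(p_1',\,p_2',\ g+(p_2'-p_2)D_2(u)+\iota\big).
\end{aligned}$$
Every edge increases the sum of the two positions, so $B$ is acyclic.

All in-degrees and out-degrees are at most $\Delta=d_0qM^2$. By Lemma 3, $H$ has more than $\alpha L^2$ edges. Since $|V_B|=(L^2+|E_H|)q^2|\Lambda|$ and $|E_B|=2|E_H|q^3M^2|\Lambda|$, and since $|\Lambda|=4\tau^6M^9=O(L^{36})$, we have
$$\Delta|V_B|\le(d_0/\alpha)|E_B|,\qquad \Delta|V_B|=O(L^{45}). \tag{2}$$

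A *channel* is a triple $i=(g,u_1,u_2)\in\Lambda\times U\times U$. Its vertex at positions $p_1,p_2$ with *counter* $c\in\mathbb Z_M$ is
$$P_i(p_1,p_2,c)=\big(p_1,\ p_2,\ g+p_1D_1(u_1)+p_2D_2(u_2)+c\iota\big).$$
Type 1 edges with parameter $u_1$ stay in the channel and preserve the counter. Type 2 edges with parameter $u_2$ stay in the channel and increase it by one. Let $S_i^B$ and $F_i^B$ be the diagonal vertices of the channel with counters $0$ and $L-1$.

An edge of type 1 reveals $u_1$ but not $u_2$, so the term $p_2D_2(u_2)$ masks the counter. Edges of type 2 are masked by $u_1$ in the same way. As the next proof shows, a fixed set of edges therefore cannot concentrate on one counter value in most channels.

**Lemma 4.** *There are a constant $C_1$ and a relation "$X$ spoils $i$" for $X\subseteq E_B$ such that:*

*(i) every path from $S_i^B$ to $F_i^B$ has more than $L$ edges;*

*(ii) each $X$ spoils at most a fraction $\frac1{10}+C_1|X|/|E_B|$ of the channels;*

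*(iii) if none of $X_1,X_2,X_3$ spoils $i$, then some path from $S^B_i$ to $F^B_i$ avoids their union.*

*Proof.* *(i)* Take any such path. Let its type 1 edges have position increments $\ell_k>0$ and parameters $u^{(k)}$. Comparing the first $Y$-coordinates of the endpoints gives
$$\sum_k\ell_k\big(u^{(k)},\|u^{(k)}\|^2\big)=\Big(\sum_k\ell_k\Big)\big(u_1,\|u_1\|^2\big)\quad\text{in }Y.$$
Since $\sum_k\ell_k<\tau$, this also holds over the integers. Hence $\sum_k\ell_k\|u^{(k)}-u_1\|^2=0$, and every $u^{(k)}$ equals $u_1$. Likewise, every type 2 edge has parameter $u_2$.

The last coordinate now shows that the number of type 2 edges is congruent to $L-1$ modulo $M$. As $L\le M$ and the two types alternate, the path has at least $2(L-1)>L$ edges.

*(ii)* Fix $X$ and an edge $(h,h')$ of $H$. Over this edge, channel $i$ has $q^3$ edges of type $j$ that leave vertices with counter $c$. Let $\rho_j(c)$ be the fraction of them in $X$, and let $\bar\rho_j$ be the average of $\rho_j(c)$ over $c\in\mathbb Z_M$. For a uniform channel, $\mathbb E\bar\rho_j$ is the density of $X$ among all type $j$ edges over $(h,h')$. We claim that, for every $c$,
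$$\mathbb E\big(\rho_j(c)-\bar\rho_j\big)^2\le2/q. \tag{3}$$

Consider $j=1$, and fix $p_1,p_1'$ and $u_1$. For $p\in I_h$ and $x\in\Lambda$, take the indicator that $X$ contains the type 1 edge leaving $(p_1,p,x+p_1D_1(u_1)+c\iota)$ with parameters $p_1',u_1$. Subtract its average over the coset $x+\mathbb Z\iota$, and call the result $\phi_p(x)$. By Jensen's inequality, it suffices to bound the second moment of
$$\frac1q\sum_{p\in I_h}\phi_p\big(g+pD_2(u_2)\big) \tag{4}$$
over uniform $g$ and $u_2$.

We have $|\phi_p|\le1$, and the Fourier transform of $\phi_p$ is supported on characters $\chi$ of $\Lambda$ with $\chi(\iota)\ne1$. For such a character and distinct $p,\tilde p\in I_h$,
$$\chi\big((p-\tilde p)D_2(a,b)\big)=\psi_1(a)\,\psi_2(b)\,\zeta^{ab},$$
where $|\psi_1|=|\psi_2|=1$ and $\zeta=\chi(\iota)^{p-\tilde p}$. Since $M$ is prime and $0<|p-\tilde p|<M$, the number $\zeta$ is a primitive $M$-th root of unity. The matrix $(\zeta^{ab})$ has operator norm $\sqrt M$, so the average of this expression over $a,b$ has modulus at most $M^{-1/2}$.

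By Parseval's identity and the Cauchy–Schwarz inequality,
$$\Big|\mathbb E\,\phi_p\big(g+pD_2(u_2)\big)\,\phi_{\tilde p}\big(g+\tilde pD_2(u_2)\big)\Big|\le M^{-1/2}\le1/q .$$
The terms with $p=\tilde p$ contribute at most $1/q$ to the second moment of (4), which proves (3) for $j=1$. For $j=2$, fix $p_2,p_2',u_2$ and apply the same argument to the sum over $p_1'\in I_{h'}$, with $u_1$ random.

Call $(h,h')$ *blocked* if $\rho_j(c)>1/50$ for some $j\in\{1,2\}$ and some $c\in\{0,\dots,L-1\}$. Apply Markov's inequality to $\bar\rho_j>1/100$, and apply (3) to $|\rho_j(c)-\bar\rho_j|>1/100$. The expected fraction of blocked edges of $H$ is at most
$$200\,|X|/|E_B|+4\cdot10^4L/q .$$
Say that $X$ *spoils* $i$ if more than $\alpha L^2/3$ edges are blocked. Since $|E_H|\le d_0L^2$, Markov's inequality and the choice of $q$ give (ii), with $C_1=600d_0/\alpha$.

*(iii)* Delete from $H$ one endpoint of every edge that is blocked for one of the three sets. By Lemma 3, a path $h_0,\dots,h_{L-1}$ survives. Let $R_c\subseteq I_{h_c}^2$ consist of the pairs for which $P_i(p_1,p_2,c)$ can be reached from $S_i^B$ while avoiding $X_1\cup X_2\cup X_3$. Then $R_0=I_{h_0}^2$.

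Each pair in $I_{h_c}^2$ is joined to each pair in $I_{h_{c+1}}^2$ by one two-edge route in the channel. At most a fraction $6/50<1/4$ of these routes meet the union, and every route from $R_c$ to the complement of $R_{c+1}$ must meet it. So if $R_c$ has density at least $1/2$, then so does $R_{c+1}$. In particular, $R_{L-1}$ is nonempty. □

### 5.3 Reduction to Bounded Degree

Replacing vertices of large degree by trees would fail, since one level of a deep tree is cheap to delete. We instead use a product of a depth-robust graph and an expander. It plays the role of Schnitger's grates [24], and its analysis adapts the fault propagation argument of Leighton and Maggs [18].

Put $\beta=\alpha/8$, and fix $\lambda>0$ with $\lambda<\beta$ and $288d_0\lambda^2\le1$. On every finite set there is a regular multigraph, of degree depending only on $\lambda$, whose averaging operator has norm at most $\lambda$ on functions of mean zero (take a power of a constant degree expander [15]). We write $\sim$ for adjacency and use two standard consequences.

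- **(E1)** For sets of densities $\rho,\rho'$, the fraction of oriented edges from the first to the second is within $\lambda\sqrt{\rho\rho'}$ of $\rho\rho'$. In particular, two sets of density greater than $\lambda$ are joined by an edge.
- **(E2)** If a set has density $\rho\le1/12$, then the vertices with more than $1/6$ of their neighbours in it have density at most $144\lambda^2\rho$.

*Proof of Theorem 2.* **The graph.** Let $J=\lceil\log_2\Delta\rceil$, and let $H'=H(s)$ for the least power of two $s\ge(2J+2)^2$. Place an expander on the vertices of $H'$, and another on the set $\{1,\dots,\Delta\}$ of *ports*. At each base vertex, assign distinct ports to the incoming edges, and distinct ports to the outgoing edges.

The vertices of $G$ are the triples $(v,h,a)$, where $v\in V_B$, $h$ is a vertex of $H'$, and $a$ is a port. There are two kinds of edge.

- There is an edge $(v,h,a)\to(v,h',a')$ whenever $(h,h')$ is an edge of $H'$ and $a\sim a'$.
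- If a base edge leaves $v$ at port $a$ and enters $v'$ at port $a'$, there is an edge $(v,h,a)\to(v',h',a')$ whenever $h\sim h'$.

This graph is acyclic and has bounded degree. By (2), it has $O(L^{45}\log^2L)$ vertices. Let $S_i$ and $F_i$ consist of all vertices over $S_i^B$ and $F_i^B$. A path in $G$ projects to a path in $B$ that is no longer, so (i) follows from Lemma 4.

**The spoiling relation.** Let $\eta\le1/24$ be a positive constant, chosen below, and fix $Z\subseteq V$. The *fibre* $(v,h)$ is the set of $\Delta$ vertices with these first two coordinates. Call it *heavy* if $Z$ has density greater than $\eta$ in it, and *light* otherwise.

We define *forward-dead* vertices by induction on decreasing $h$. All vertices of heavy fibres are forward-dead. A vertex $(v,h,a)$ of a light fibre is forward-dead if it lies in $Z$. It is also forward-dead if, for some edge $(h,h')$ of $H'$ with $(v,h')$ light, more than $1/6$ of its successors in that fibre are forward-dead.

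By induction and (E2), forward-dead vertices have density at most $\eta+d_0\cdot144\lambda^2\cdot2\eta\le2\eta$ in each light fibre. Define *backward-dead* vertices in the same way with $H'$ reversed, and call a vertex *dead* if it is of either kind. The overall density of dead vertices is at most $|Z|/(\eta|V|)+4\eta$.

Call port $a$ at $v$ *bad* if $(v,h,a)$ is dead for more than a fraction $\beta$ of the values $h$. Let $X(Z)$ be the set of base edges with a bad port at either end. A port serves at most two edges, so (2) gives
$$\frac{|X(Z)|}{|E_B|}\le C_2\Big(\frac{|Z|}{\eta|V|}+4\eta\Big),\qquad C_2=\frac{2d_0}{\alpha\beta}.$$
Say that $Z$ spoils $i$ if $X(Z)$ does. With $\eta=1/(40C_1C_2)$ and $\delta=\eta/(10C_1C_2)$, Lemma 4 gives (ii).

**Crossing one base vertex.** Fix $Z_1,Z_2,Z_3$, and call a vertex *alive* if it is dead for none of them. Let $h_0,\dots,h_{2J+1}$ be a path in $H'$ whose fibres over $v$ are light for all three sets. We claim that any alive vertices $(v,h_0,a)$ and $(v,h_{2J+1},a')$ are joined by a path avoiding $Z_1\cup Z_2\cup Z_3$.

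Starting from the first vertex, explore along these fibres using only vertices that are forward-dead for none of the three sets. Let $\rho_k$ be the density reached in fibre $h_k$. Each vertex reached has at least half of its successors in the next fibre reached as well. By (E1),
$$\rho_k/2\le\rho_k\rho_{k+1}+\lambda\sqrt{\rho_k\rho_{k+1}} .$$
So either $\rho_{k+1}\ge1/4$, or $\rho_{k+1}\ge\rho_k/(16\lambda^2)\ge2\rho_k$. As $\rho_0=1/\Delta$, we get $\rho_J\ge1/4$. Exploring backwards from the second vertex likewise reaches density $1/4$ in fibre $h_{J+1}$. By (E1), an edge joins the two sets. This proves the claim.

**Lifting a base path.** Suppose that none of $Z_1,Z_2,Z_3$ spoils $i$. Lemma 4 gives a path $v_0,\dots,v_m$ from $S_i^B$ to $F_i^B$ whose ports are bad for none of the three sets. Let $a_k^{\rm in}$ and $a_k^{\rm out}$ be its ports at $v_k$. Call a vertex of $G$ *reached* if some path from $S_i$ to it avoids $Z_1\cup Z_2\cup Z_3$.

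We show that, for each $k<m$, the set $R_k$ of those $h$ for which $(v_k,h,a_k^{\rm out})$ is reached has density at least $\beta$. For $k=0$, the density is at least $1-3\beta$.

Suppose the statement holds for $k$, with $k+1<m$. Call $h$ *usable* if it has an expander neighbour in $R_k$, and both $(v_{k+1},h,a_{k+1}^{\rm in})$ and $(v_{k+1},h,a_{k+1}^{\rm out})$ are alive. By (E1), the first condition excludes at most a fraction $\beta$. The second excludes at most $6\beta$.

For usable $h$, the fibre is light for all three sets and $(v_{k+1},h,a_{k+1}^{\rm in})$ is reached. By the claim, every path of $2J+2$ usable vertices in $H'$ ends in $R_{k+1}$. If $R_{k+1}$ had density less than $\beta$, then deleting it together with the unusable vertices would remove at most a fraction $8\beta=\alpha$ of $H'$ and leave no path with $2J+2$ vertices. This contradicts Lemma 3, and completes the induction.

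Finally, all but a fraction $4\beta<1$ of the values $h$ have an expander neighbour in $R_{m-1}$ and have $(v_m,h,a_m^{\rm in})$ alive. Any such vertex is reached and lies in $F_i$. This proves (iii). □

## 6 CONCLUDING REMARKS

We have shown that, at a sufficiently small constant accuracy, the worst-case number of one-way rounds needed to approach equilibrium in NA games lies between $N^{1/46}$ and $O(\sqrt N)$. The lower bound comes from what the agents can know, so it is unaffected by the choice of discrete time update, by longer memory or by added noise. Allowing observers to send messages back along their links reduces the time to $O(\log N)$.

Several questions remain. We have not optimised either exponent. Our networks are specially constructed and the constants involved are large, so it would be valuable to know whether common models of directed networks show a similar slowdown. Theorem 1 also concerns discrete rounds. In continuous time Fictitious Play, a change can cross arbitrarily many links in unit time, so a lower bound for that process needs a different argument. Finally, Proposition 2 shows that a small set of agents separating all distant pairs is enough for fast learning. We do not know whether a quantitative converse holds on every directed network of bounded degree.
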